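# Certifying where to stop: Sequential search-and-stop with a dimension-free gap term

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent repeatedly looks for an object hidden at a random vertex of a directed acyclic graph on $n$ vertices. It pays for each vertex it examines, may restart on a fresh instance, and wants to find as many objects as possible within a budget $B$. In the known regret bound for this problem, the inverse gaps are multiplied by a polynomial in $n$. We give an efficient policy that removes this factor. Its coefficient of $\log B$ is $O\big((1+1/J^\star)(n+1/\Delta)\big)$, where $J^\star$ is the optimal cost per object and $\Delta$ is the smallest gap of a search that leaves the optimal set of vertices. We prove a finer bound with one gap per vertex, and lower bounds that match up to a universal constant. The policy also keeps the known gap-free rate.

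## 1 Introduction

We study *sequential search-and-stop*, introduced by Perrault, Perchet and Valko (2019), hereafter PPV. In each round, a hider is placed at a vertex, or *arm*, of a directed acyclic graph (DAG), according to an unknown distribution $w^\star$. The agent examines arms at random costs, in an order allowed by the DAG, until it finds the hider or gives up.

The main theorem of PPV bounds the regret of their policy CUCB-V by

$$O\Bigg(n\log T_B\sum_{i\in[n]}\bigg[\frac{1+(J^\star+n)^2\,w_i^\star(1-w_i^\star)}{J^{\star2}\,\Delta_{i,\min}}+\frac{J^\star+n}{J^\star}\log\frac{n}{J^\star\Delta_{i,\min}}\bigg]\Bigg)\tag{1}$$

and by $O\big(\sqrt n\,(1+n/J^\star)\sqrt{T_B\log T_B}\big)$. Here $T_B$ is proportional to the budget, and $\Delta_{i,\min}$ is the smallest positive gap of a search containing $i$. PPV point out that joint confidence regions (Combes et al., 2015; Degenne and Perchet, 2016) might reduce the dependence on $n$ at the price of tractability. They ask whether an efficient policy can do better.

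**Motivation.** In troubleshooting, a technician may have hundreds of tests available and only one close decision to make, namely whether to continue past the usual tests. We want the price of learning this decision not to grow with the number of tests.

**Related settings.** We know of no published improvement of (1). Variance-aware semi-bandit policies reduce the dependence on the size of an action (Merlis and Mannor, 2019; Liu et al., 2022), but their bounds still sum one inverse gap per arm. Perrault, Valko and Perchet (2020) adapt to covariances when rewards are linear. Policies built on the program of Graves and Lai (1997) are asymptotically optimal in great generality (Dong and Ma, 2023; Wagenmaker and Foster, 2023). Here that program has exponentially many variables, and these results do not give its value. Cuvelier et al. (2021) solve it efficiently for linear Gaussian rewards, given a budgeted maximization oracle. Recent work on semi-bandit stochastic optimization (Hu and Ghuge, 2026; Zhuo and Nagarajan, 2026) gives square-root regret for independent items.

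**Our contributions.** Let $S^\star$ be the set of arms used by some optimal search. We replace the coefficient of $\log T_B$ in (1) by a universal constant times

$$\Gamma\triangleq\Big(1+\frac1{J^\star}\Big)\sum_{i\notin S^\star}\Big(1+\frac{w_i^\star}{\Delta_{i,\min}}\Big).\tag{2}$$

This is Theorem 2, and Theorem 3 shows that (2) is tight in the worst case. We make the same assumptions as PPV, so this answers their question for the distribution-dependent bound. The main step is an offline result, Theorem 1, which computes a cheap experiment certifying that it does not pay to search further.

Several tools are borrowed. The scheme of estimating, testing and committing, with a fallback, follows Lattimore and Szepesvári (2017) and Dong and Ma (2023). Our peeling is an analogue of the Gittins index decomposition (Weber, 1992). Our experiments use inverse-gap weighting (Abe and Long, 1999) and the coordinate descent of Agarwal et al. (2014).

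## 2 Background

Let $\mathcal G$ be a DAG on $[n]$, and let $\mathcal G\langle A\rangle$ be the sub-DAG induced by $A$. A *search* is a prefix of a linear extension, and its support is an *initial set*. We use the same letter for a search and its support. A *model* is a pair $(w,c)$ of nonnegative weight and cost vectors. We write $w(A)=\sum_{i\in A}w_i$, $c(A)=\sum_{i\in A}c_i$ and $p(A)=1-w(A)$, and $e_i$ is the $i$th unit vector.

For $j$ in a search $y$, let $p_y(j)$ be one minus the weight of the arms before $j$ in $y$. Put $p_y(j)=0$ if $j\notin y$. Define

$$K(y)=\sum_{j\in y}c_jp_y(j),\qquad J(y)=\frac{K(y)}{w(y)},\qquad g(y)=K(y)-w(y),$$

with $J(y)=\infty$ if $w(y)=0$. Thus $K(y)$ is the expected cost of $y$. We write $K(y;w,c)$ and $J(y;w,c)$ to specify the model, and call $y$ *profitable* if $g(y)<0$. Appending $z$ to a search $x$ adds the cost $K(z\mid x)=\sum_{j\in z}c_j(p_z(j)-w(x))$.

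Like PPV, we assume a polynomial-time routine SCHEDULING that minimizes weighted completion time over linear extensions of $\mathcal G$. An *operation* is an arithmetic operation or a call to this routine.

**Fact 1** (PPV, Theorem 1). *For every model, one call to SCHEDULING yields a nonempty search minimizing $J^+=\max\{J,0\}$.*

We call this procedure ORACLE. It finds a profitable search whenever one exists. It also applies to $\mathcal G\langle V\setminus X\rangle$ for initial sets $X\subseteq V$: to schedule this sub-DAG, give all other arms zero weight and zero cost.

### 2.1 Protocol

Each round draws a hider from $w^\star$ and costs in $[0,1]$ with means $c^\star_i>0$, all independently. The agent selects a nonempty search $s_t$ and follows it until the hider is found or $s_t$ ends. It pays and observes the costs of the examined arms. The regret $R_B$ is the expected number of hiders found within budget $B$ by the best policy that knows the distribution, minus that of the agent.

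In the true model, let $J^\star=\min_sJ(s)$ and

$$\Delta(s)=\frac{K(s)}{J^\star}-w^\star(s),\qquad \Delta_{i,\min}=\min_{s\ni i,\ \Delta(s)>0}\Delta(s),\qquad \mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\Delta(s_t).$$

Let $c_{\min}$ be the least mean cost of an arm with no in-neighbor. It bounds the mean cost of a round from below for every policy, and $c_{\min}\le J^\star\le n$. Put $T_B=\lceil2B/c_{\min}\rceil$. Let $\xi$ be the smallest positive number among all $w_i^\star$, $c_i^\star$ and $\Delta(s)$.

Throughout, $C$ is a universal constant, $P$ has the form $C(n/\xi)^C$, and $Q$ has the form $C(n/c_{\min})^C$. Their values may change between occurrences.

**Fact 2** (PPV, Appendices B–D). *Let $\tau_B$ be the round in which the budget runs out. Every policy satisfies*

$$\mathrm{Reg}(\lfloor B/n\rfloor)-\frac{2n}{J^\star}\le R_B\le\frac{2n}{J^\star}+\mathbb E\sum_{t<\tau_B}\Delta(s_t).$$

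*For $T\ge2$, CUCB-V satisfies $\mathrm{Reg}(T)\le P\log T$ and $\mathrm{Reg}(T)\le C\sqrt n(1+n/J^\star)\sqrt{T\log T}+Q\log^2T$.*

## 3 Offline certificate

### 3.1 Objective design

A competitor to a candidate search may interleave its arms with the other arms in any way. The following lemma lets us treat the two groups separately.

**Lemma 1** (Layers). *Suppose the weights sum to at most one. Let $\emptyset=X_0\subseteq\dots\subseteq X_r$ be initial sets, let $A_\ell=X_\ell\setminus X_{\ell-1}$, and let $0\le\lambda_1\le\dots\le\lambda_r$. Suppose that $K(z\mid X_{\ell-1})\ge\lambda_\ell w(z)$ for every $\ell$ and every search $z$ of $\mathcal G\langle A_\ell\rangle$. Then every search $y\subseteq X_r$ satisfies*

$$K(y)\ge\sum_\ell\lambda_\ell\,w(y\cap A_\ell).$$

The proof is in Appendix A.1. For a search $x$ with $p(x)>0$ and a price $\lambda>0$, the *residual model* on $\mathcal G\langle x^c\rangle$ has weights $w/p(x)$ and costs $c/\lambda$. If it has no profitable search, Lemma 1 with two layers gives

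$$\min_sJ(s)\ge\min\Big\{\lambda,\ \min_{s\subseteq x}J(s)\Big\}.\tag{3}$$

Selecting $x$ provides information about the searches inside $x$. The purpose of exploration is therefore to certify that the residual model has no profitable search.

We also use the *peeling* of an initial set $V$. Start from $x_0=\emptyset$. While $w(V\setminus x_{\ell-1})>0$, let $z_\ell$ minimize $K(z\mid x_{\ell-1})/w(z)$ over searches of $\mathcal G\langle V\setminus x_{\ell-1}\rangle$. Call the minimum $\lambda_\ell$ and put $x_\ell=x_{\ell-1}z_\ell$. Each step is a call to ORACLE with weights $w/p(x_{\ell-1})$. The $\lambda_\ell$ are nondecreasing, since otherwise $z_\ell z_{\ell+1}$ would beat $z_\ell$.

### 3.2 Algorithm and guarantees

A *design* $\nu$ assigns masses $\nu_y\ge0$ to nonempty searches. Its cost and its counts are

$$g(\nu)=\sum_y\nu_yg(y),\qquad N_i(\nu)=\sum_{y\ni i}\nu_y,\qquad M_j(\nu)=\sum_y\nu_yp_y(j).$$

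Let $\pi_y^w$ be the law of the outcome of $y$, which is $i\in y$ with probability $w_i$ and a miss with probability $p(y)$. Let $H^2(\pi,\pi')=\sum_o\big(\sqrt{\pi(o)}-\sqrt{\pi'(o)}\big)^2$.

**Theorem 1.** *Consider a model on $m$ arms in which $w$ is a probability vector and $\gamma=\min_{y\ne\emptyset}g(y)>0$. Put $\delta_i=\min_{y\ni i}g(y)$ and $\mathcal H=\sum_i(1+w_i/\delta_i)$. An algorithm PLAN computes designs $\nu,\mu$ with*

$$g(\nu)\le C\big(\mathcal H+c([m])\big),\qquad g(\mu)\le C\mathcal H,$$

*and with the following property. If $w'$ is a probability vector and*

$$\sum_y\nu_yH^2(\pi_y^w,\pi_y^{w'})\le10^{-4},\qquad\sum_jM_j(\mu)\Big(\sqrt{c_j}-\sqrt{c_j'}\Big)^2\le10^{-4},\tag{4}$$

*then the model $(w',c')$ has no profitable search. PLAN uses $\mathrm{poly}(m,c([m]),1/\gamma)$ operations. On an input with $\gamma\le0$, it does not halt.*

PLAN and the proof are in Appendix A. The difficulty is that an error in one weight affects the cost of every later arm. For each size of gap, we find one *anchor* search that misses the hider at most twice as often as any competitor with such a gap. On the anchor, all weights are measured together, so their errors do not accumulate. When the anchor is needed, the weight outside it is small enough to be measured cheaply.

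## 4 Online search-and-stop

Our policy knows only $\mathcal G$. It runs in phases indexed by $L=2,4,8,\dots$, and each phase uses only its own data. Let $A=16\cdot10^4$.

**Algorithm 1: phase $L$ of CERTIFY**

1. *Pilot.* For each arm $i$, select $\lceil\sqrt L\rceil$ times a linear extension that starts with the ancestors of $i$, followed by $i$. Let $\hat w$ be the empirical law of the hider. Let $\hat c_i$ be the mean observed cost of $i$, or $1$ if none was observed.
2. *Candidate.* Peel $[n]$ in $(\hat w,\hat c)$. Put $\lambda=\lambda_1+L^{-1/8}$, and let $x$ be the last $x_\ell$ with $\lambda_\ell\le\lambda$. If $\hat w(x)=1$, complete $x$ to a linear extension and go to step 4.
3. *Certificate.* Run PLAN on the estimated residual model $(\hat u,\hat c/\lambda)$, where $\hat u=\hat w/(1-\hat w(x))$. Let $\mathcal Y$ be the support of $\nu+\mu$. Go to step 5 if PLAN exceeds $L$ operations or if $n(|\mathcal Y|+1)\log(L^2+1)>L/8$. Otherwise, for each $y\in\mathcal Y$, make
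$$n_y=\big\lceil AL(\nu_y+\mu_y/\lambda)+\sqrt L\,\big\rceil$$
*trials*. A trial selects $xy$ repeatedly until a round in which the hider is outside $x$. Go to step 5 if the trials are unfinished after $L^2$ rounds or if test (5) fails.
4. *Commitment.* Select $x$ in blocks of lengths $L^2,2L^2,4L^2,\dots$. After each block, go to step 5 if test (6) fails. End the phase once this step has lasted $\lceil e^L\rceil$ rounds.
5. *Fallback.* Run a fresh copy of CUCB-V for $\lceil e^L\rceil$ rounds.

In step 3, let $\bar\pi_y$ be the empirical law of the outcomes of the trials of $y$. For $j\notin x$, let $k_j$ and $\bar c_j$ be the number and the mean of the costs observed in this step. Define

$$Z(u,c)=\sum_{y\in\mathcal Y}n_yH^2(\bar\pi_y,\pi_y^u)+\sum_{j\notin x}k_j\big(\sqrt{\bar c_j}-\sqrt{c_j}\big)^2.$$

The test is

$$Z(\hat u,\hat c)\le L\quad\text{and}\quad k_j\ge\frac{AL}{2\lambda}M_j(\mu)\ \text{ for all }j\notin x.\tag{5}$$

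In step 4, consider a block of length $\tau$ and put $r=\sqrt{L/\tau}$. For $i\in x$, form intervals $[w_i^-,w_i^+]$ and $[c_i^-,c_i^+]$ around the empirical means of this block. An interval based on $k$ observations has radius $\sqrt{\log(16n)/(2k)}$ and is clipped to $[0,1]$. For weights, $k=\tau$. If $i$ has no in-neighbor, replace $c_i^-$ by $\max\{c_i^-,r\}$. The test is

$$K(x;w^-,c^+)\le\underline J\cdot\big(w^-(x)+r\big),\qquad\underline J=\min\Big\{\lambda,\ \min_{s\subseteq x}J(s;w^+,c^-)^+\Big\}.\tag{6}$$

Apart from recording observations, the first $T$ rounds require $\mathrm{poly}(n,\log T)$ operations in total.

### 4.1 Analysis

**Theorem 2.** *On every instance, and for every $B$ with $T_B\ge3$, CERTIFY satisfies*

$$R_B\le C\Big(1+\frac1{J^\star}\Big)\sum_{i\notin S^\star}\Big(1+\frac{w_i^\star}{\Delta_{i,\min}}\Big)\log T_B+P\sqrt{\log T_B}.$$

*It also satisfies*

$$R_B\le C\sqrt n\Big(1+\frac n{J^\star}\Big)\sqrt{T_B\log T_B}+Q\log^2T_B.$$

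The proof is in Appendix B. Ties and zero weights are allowed. Compared with (1), the logarithmic term changes in three ways.

- For an arm with $w_i^\star\le1/2$, the coefficient of $w_i^\star/\Delta_{i,\min}$ is smaller by a factor of order $n(1+n/J^\star)^2/(1+1/J^\star)$. This is at least $n$, and is of order $n^3$ when $J^\star$ is of order one.
- The terms $n/(J^{\star2}\Delta_{i,\min})$, which came from learning the costs, are gone.
- The arms of $S^\star$ do not appear, so the gaps between their orderings do not matter. If $S^\star=[n]$, the regret is $o(\log B)$.

Let $\Delta_{\rm out}=\min_{i\notin S^\star}\Delta_{i,\min}$. Since the weights sum to one,

$$\limsup_{B\to\infty}\frac{R_B}{\log B}\le C\Big(1+\frac1{J^\star}\Big)\Big(n+\frac1{\Delta_{\rm out}}\Big).\tag{7}$$

### 4.2 Tightness of the logarithmic bound

A policy is *consistent* if $R_B=o(B^a)$ for every $a>0$ and every instance on the given DAG. It may know $B$ and use unlimited computation.

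**Theorem 3.** *Let $n\ge4$ and $0<J\le n/16$. There are instances on out-trees with $n$ arms and $J^\star=J$ that have the following properties.*

*(i) Given $h_1,\dots,h_{\lfloor n/2\rfloor}\ge1$, there is an instance with arms $1,\dots,\lfloor n/2\rfloor$ outside $S^\star$ satisfying $w_i^\star/\Delta_{i,\min}\in[h_i,2h_i]$, on which every consistent policy has $\liminf R_B/\log B\ge\Gamma/150$.*

*(ii) Given $0<\Delta\le1/(16n)$, there is an instance with $\Delta_{\rm out}=\Delta$ on which every consistent policy has $\liminf R_B/\log B\ge(1+1/J)/(480\Delta)$.*

The proof is in Appendix C. By (7), in the range of (ii) the best worst-case coefficient of $\log B$ is $\Theta\big((1+1/J^\star)/\Delta_{\rm out}\big)$. It does not depend on $n$, and an efficient policy attains it.

## 5 Conclusion and future work

We determined the worst-case logarithmic regret of sequential search-and-stop up to a universal constant. The gain concerns large budgets. Our constants and the degree of $P$ are large, so (1) may be smaller for moderate $B$. We keep the gap-free rate but do not improve it. A smaller remainder, and an efficient policy with the exact optimal constant on each instance, remain to be found.

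## A Proof of Theorem 1

### A.1 Proof of Lemma 1

Independently for each layer $\ell$, place a token at $i\in A_\ell$ with probability $w_i/p(X_{\ell-1})$, and place none with the remaining probability. If $p(X_{\ell-1})=0$, place none. The layers before $\ell$ are all empty with probability $p(X_{\ell-1})$. So the token of lowest layer is at $i$ with probability $w_i$, and we take it to be the hider.

Follow $y$ until the first token is found. The expected cost of this run is at most $K(y)$. Condition on all tokens except that of layer $\ell$. The arms of $y\cap A_\ell$ that precede all these tokens in $y$ form a search $z$ of $\mathcal G\langle A_\ell\rangle$. The run spends $K(z\mid X_{\ell-1})/p(X_{\ell-1})$ in layer $\ell$ on average, and it stops at that layer's token with probability $w(z)/p(X_{\ell-1})$. Summing over the layers with $p(X_{\ell-1})>0$ gives

$$K(y)\ge\sum_\ell\lambda_\ell\,\mathbb P(\text{the run stops at the token of layer }\ell).$$

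If the hider lies in $y\cap A_\ell$, the run stops at a token of layer at least $\ell$. Since the $\lambda_\ell$ are nondecreasing, the lemma follows. ∎

### A.2 Three lemmas

From now on the model is as in Theorem 1. In a peeling of $V$ we then have $\lambda_1>1$. Give each $i\in z_\ell$ the *level* $\eta_i=\lambda_\ell-1$. The unpeeled arms have weight zero and may be treated as a last layer. By construction and Lemma 1,

$$g(x_\ell)=\sum_{i\in x_\ell}\eta_iw_i,\qquad g(y)\ge\sum_{i\in y}\eta_iw_i\quad\text{for all searches }y\subseteq V.\tag{8}$$

Here and below, terms with a zero weight or a zero cost as a factor are omitted.

**Lemma 2** (Anchor). *Let $\varepsilon>0$, and let $x$ be the last $x_\ell$, $\ell\ge0$, with $g(x_\ell)\le2\varepsilon$. Every search $y\subseteq V$ with $g(y)\le\varepsilon$ satisfies $p(x)\le2p(y)$.*

*Proof.* If the peeling ends at $x$, then $p(x)=p(V)\le p(y)$. Otherwise let $\eta$ be the level of $z_{\ell+1}$. By (8),

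$$\eta\,p(y)\ge\eta\,w(x_{\ell+1}\setminus y)\ge g(x_{\ell+1})-g(y)>\varepsilon\ge\eta\,w(y\setminus x).$$

Hence $p(x)\le p(y)+w(y\setminus x)\le2p(y)$. ∎

**Lemma 3** (Tail). *In any model, let $y$ be profitable, with no profitable proper prefix and with $w(y)\le1$. Write $j\succeq i$ if $j$ is $i$ or follows it in $y$. For $i\in y$ and nonincreasing $f\ge0$,*

$$\sum_{j\succeq i}c_jp_y(j)f(p_y(j))\le\int_{p(y)}^{p_y(i)}f.$$

*Proof.* Let $t_j=p(y)+\sum_{k\succeq j}c_kp_y(k)$. The prefix before $j$ is not profitable and $y$ is, so $t_j<p_y(j)$. The $j$th term is therefore at most the integral of $f$ over $[t_j-c_jp_y(j),t_j]$. These intervals tile $[p(y),t_i]$. ∎

For a set $D$, write $K_D(y)=\sum_{j\in D}c_jp_y(j)$.

**Lemma 4** (Charging). *For disjoint sets $D_l$ and searches $y_l$ contained in an initial set $V$,*

$$\sum_lK_{D_l}(y_l)\le2\sum_lg(y_l)+4w(V).$$

*Proof.* We prove the inequality for all models of total weight at most one, with $g(y_l)$ replaced by $g(y_l)-g_0$, where $g_0=\min_{z\subseteq V}g(z)$. In our model $g_0=g(\emptyset)=0$. By continuity we may assume that all weights and costs are positive.

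Let $c'$ be $c$ with the costs of $D_l$ halved, and let $z\subseteq V$ minimize the resulting function $g'=g-K_{D_l}/2$. From $g'(z)\le g'(y_l)$ we get

$$K_{D_l}(y_l)\le2(g(y_l)-g_0)+K_{D_l}(z).$$

For $t\ge0$, let $S_t$ maximize $w(S)-tc(S)$ over initial sets $S\subseteq V$. We claim that $j\in S_t$ whenever $t<p_z(j)/4$.

The search $z$ is an optimal schedule of its own support for $(w,c')$. By Sidney (1975), it splits into consecutive blocks, each of which is an initial set of maximum density $w/c'$ among the remaining arms of $z$. The block densities are thus nonincreasing.

Let $\rho$ be the density of the block of $j$. Let $z'$ be the suffix of $z$ that starts with this block, and let $p_0=p(z\setminus z')$. Every prefix of $z'$ has density at most $\rho$. Optimality of $z$ and summation by parts give

$$w(z')\ge\sum_{k\in z'}c_k'p_z(k)\ge\frac1\rho\sum_{k\in z'}w_kp_z(k)\ge\frac{w(z')\,p_0}{2\rho}.$$

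So $p_z(j)\le p_0\le2\rho$. Let $U$ be the union of the blocks up to that of $j$. Removing an initial set from a block leaves a set that is empty or at least as dense. Hence $w(U\setminus S_t)\ge\rho\,c(U\setminus S_t)/2$. For $t<\rho/2$, the set $S_t\cup U$ would beat $S_t$ unless $U\subseteq S_t$. This proves the claim.

It follows that $K_{D_l}(z)\le4\int_0^\infty c(D_l\cap S_t)\,dt$. The function $t\mapsto w(S_t)-tc(S_t)$ decreases from $w(V)$ to $0$ with slope $-c(S_t)$. Thus $\int_0^\infty c(S_t)\,dt=w(V)$, and summing over $l$ finishes the proof. ∎

### A.3 The basic construction

Given nested searches $x_1,\dots,x_r$ and heights $t_1\ge\dots\ge t_r\ge t_{r+1}=0$, their *ladder* is the design with mass $t_\ell-t_{\ell+1}$ on $x_\ell$. It has $N_i\ge t_\ell$ for $i\in x_\ell$. Its cost is $\sum_\ell t_\ell\big(g(x_\ell)-g(x_{\ell-1})\big)$, with $x_0=\emptyset$.

**Step 1: lower bounds $d_i\le\delta_i$.** Peel $[m]$. Let $x$ be the first $x_\ell$ of weight at least $1/8$, let $\eta$ be its last level, and put $d_0=\min\{1,\eta\}/8$. *Record* $x$. By (8), $1/d_0\le8+8w(x)/g(x)$.

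Every $y$ with $c(y)>1/2$ has $g(y)\ge d_0$. Indeed, if $w(y)\le1/4$, then $g(y)\ge3/8-1/4$. Otherwise $y$ has weight at least $1/8$ at levels at least $\eta$, and (8) applies.

For weights $(w+be_i)/(1+b)$, the function $g$ becomes $(g+bg^{(i)})/(1+b)$, where $g^{(i)}$ corresponds to the weights $e_i$. We have $g^{(i)}(y)\ge0$ if $i\notin y$, and $-1\le g^{(i)}(y)\le c(y)-1$ if $i\in y$.

Let $d_i$ be the first of $d_0,d_0/2,\dots$ for which this model, with $b=2d_i$, has no profitable search. Then $g(y)\ge d_i$ for every $y\ni i$ with $c(y)\le1/2$, so $d_i\le\delta_i$. If $d_i<d_0$, the preceding call returned a search $y\ni i$ with $g(y)<4d_i$, which we record. Let $\delta_i^{\rm rec}$ be the least value of $g$ on a recorded search containing $i$, or $\infty$ if there is none. Then

$$\Sigma\triangleq\sum_i\frac{w_i}{d_i}\le8+12\sum_i\frac{w_i}{\delta_i^{\rm rec}}.\tag{9}$$

A *scale* is an integer power of two in $[\min_id_i,\,2c([m])]$. The scale of a nonempty search $y$ is the one with $g(y)\le\varepsilon<2g(y)$. Let $V_\varepsilon$ be the largest initial set inside $\{i:d_i\le\varepsilon\}$. It contains every search with $g(y)\le\varepsilon$, and

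$$\sum_\varepsilon w(V_\varepsilon)/\varepsilon\le2\Sigma.\tag{10}$$

**Step 2: anchors.** For each scale, peel $V_\varepsilon$. If $w(V_\varepsilon)\le1/2$, put $x^\varepsilon=\emptyset$. Otherwise take $x^\varepsilon$ from Lemma 2. In both cases $p_\varepsilon\triangleq p(x^\varepsilon)$ satisfies $p_\varepsilon\le2p(y)$ whenever $g(y)\le\varepsilon$.

If $x^\varepsilon$ is nonempty, add mass $\varepsilon^{-2}$ on it to $\nu$. Also add the ladder of the peeling whose height at level $\eta$ is

$$\frac{\sqrt{p_\varepsilon}}{\varepsilon(p_\varepsilon\eta+\varepsilon)}.$$

The arms outside $x^\varepsilon$ have total weight $p_\varepsilon$. So by (8), whenever $g(y)\le\varepsilon$,

$$\sum_{i\in y\setminus x^\varepsilon}\frac{w_i}{N_i(\nu)}\le2\varepsilon^2\sqrt{p_\varepsilon}.\tag{11}$$

If $w(V_\varepsilon)\le1/2$, this step costs at most $w(V_\varepsilon)/\varepsilon$. Otherwise the anchor costs at most $2/\varepsilon$, the ladder inside it at most $2/\varepsilon$, and the ladder beyond it at most $\sqrt{p_\varepsilon}/\varepsilon$. By (10), the total cost is at most $20\Sigma$.

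**Step 3: minimum counts.** For $i\in y$, let $a_y(i)$ be one plus the total cost of the arms after $i$ in $y$. Adding $b$ to $w_i$ lowers $g(y)$ by $b\,a_y(i)$, and does not affect searches without $i$.

Starting from $1+c([m])$, halve $b$ until $(w+be_i,c)$ has no profitable search, and call the result $b_i$. Then

$$b_i\,a_y(i)\le g(y)\ \text{ for all }y\ni i,\qquad b_i\ge\frac{\gamma}{2+2c([m])}.\tag{12}$$

The preceding call returned a profitable search of $(w+2b_ie_i,c)$. Let $y_i$ be its shortest profitable prefix. It contains $i$, and $g(y_i)<2a_ib_i$, where $a_i=a_{y_i}(i)$. We now ensure that

$$N_i(\nu)\ge1/b_i\quad\text{for all }i.\tag{13}$$

*(a) Arms with $a_i\le8$.* Add mass $1/b_i$ on $y_i$. This costs at most $16$ per arm.

*(b) Arms with $p(y_i)\le4b_i$.* Take the one with the least $b_i$, complete $y_i$ to a linear extension, and give it mass $1/b_i$. This serves all these arms, at a total cost of at most $2+4c([m])$.

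*(c) The other arms.* Let $\varepsilon$ be the scale of $y_i$, so that $\varepsilon<4a_ib_i$. Apply Lemma 3 with $f(t)=1/t$ in the model $(w+2b_ie_i,c)$. Since $p(y_i)-2b_i\ge p(y_i)/2$, it gives

$$4b_i<p(y_i)\le2e^{1-a_i}p_{y_i}(i).$$

Using $a_i>8$ and $p_\varepsilon\le2p(y_i)$, we obtain $w(V_\varepsilon)>1/2$ and

$$\varepsilon^2\le8a_i^2e^{1-a_i}b_i\le b_i,\qquad\frac{p_\varepsilon}{b_i}\le16a_ie^{1-a_i}\frac{p_{y_i}(i)}\varepsilon\le\frac{p_{y_i}(i)}\varepsilon.\tag{14}$$

List the arms of case (c) that have this scale as $i_1,\dots,i_k$, by increasing $b_i$. Let $D_l$ consist of the arms of $y_{i_l}$ up to and including $i_l$, in that order, without those in $x^\varepsilon,D_1,\dots,D_{l-1}$. Add the ladder of the searches $x^\varepsilon D_1\cdots D_l$ with heights $1/b_{i_l}$. By (14) and Lemma 4, its cost is at most

$$\frac{g(x^\varepsilon)}{\varepsilon^2}+\sum_l\frac{p_\varepsilon c(D_l)}{b_{i_l}}\le\frac2\varepsilon+\frac1\varepsilon\sum_lK_{D_l}(y_{i_l})\le2k+\frac{8w(V_\varepsilon)}\varepsilon.$$

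Together, Steps 2 and 3 give $g(\nu)\le C\big(m+\Sigma+c([m])\big)$.

**Step 4: costs.** Let $\kappa_j$ be the first of $1,2,4,\dots$ such that $c_jp_y(j)\le\kappa_jg(y)$ for all $y$. ORACLE checks this condition on the model in which $c_j$ is lowered by $c_j/\kappa_j$. If $\kappa_j>1$, some search $y$, of scale $\varepsilon$ say, has $\kappa_j\le4c_jp_y(j)/\varepsilon$. Apply Lemma 4 to singletons at each scale. With (10), this gives

$$\kappa\triangleq\sum_j\kappa_j\le8m+32\Sigma.$$

Start from $\mu=0$, and define $\beta_j=\kappa_jc_j/(\kappa_j+c_jM_j(\mu))\le c_j$. While $(w,c-\beta)$ has a profitable search $y$, do the following.

- Add mass $1/(2s)$ on $y$, where $s=\sum_j\beta_jp_y(j)>g(y)$.
- If now $g(\mu)>2\kappa$, scale $\mu$ down so that $g(\mu)=2\kappa$.

To bound the number of iterations, consider

$$\Phi(\mu)=g(\mu)/2-\sum_j\kappa_j\log\big(1+c_jM_j(\mu)/\kappa_j\big).$$

By $\log(1+t)\ge t-t^2/2$ and $\kappa_j\ge1$, an addition changes $\Phi$ by at most $1/4-1/2+1/8=-1/8$. Scaling down does not increase $\Phi$, because $t\frac d{dt}\Phi(t\mu)\ge g(t\mu)/2-\kappa$. After each iteration $c_jM_j(\mu)\le\kappa_jg(\mu)\le2\kappa\kappa_j$, so $\Phi\ge-\kappa\log(1+2\kappa)$. The loop therefore ends within $8\kappa\log(1+2\kappa)$ iterations. At that point $g(\mu)\le2\kappa$, and $\sum_j\beta_jp_y(j)\le g(y)$ for all $y$.

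Suppose that numbers $M_j\ge M_j(\mu)$ satisfy $c_jM_j\ge1$ whenever $c_j>0$. We claim that

$$\sum_jc_jp_y(j)^2/M_j\le4g(y)^2\quad\text{for all }y.\tag{15}$$

If $c_jM_j\ge\kappa_j$, then $1/M_j\le2\beta_j/\kappa_j$ and $c_jp_y(j)\le\kappa_jg(y)$. Otherwise $1/M_j\le c_j\le2\beta_j$, and so $c_jp_y(j)\le2g(y)$. In both cases the $j$th term is at most $4g(y)\beta_jp_y(j)$, which proves (15).

### A.4 The algorithm PLAN

Enforcing $c_jM_j\ge1$ for every arm could be expensive. PLAN instead treats the arms for which this fails as free.

It first computes the $b_i$ of Step 3 and sets $\gamma_0=\min_ib_i\le\gamma$. This computation halts only if $\gamma>0$. It then starts from $\mu^0=0$ and repeats the following.

1. Let $F=\{j:c_jM_j(\mu^0)<1\}$. Let $\tilde c$ be $c$ with the costs of $F$ set to zero, and let $\tilde g$ be the corresponding function. Call a nonempty search *bad* if $\tilde g(y)\le g(y)/2$.
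2. With $b=\gamma_0/(2+2c([m]))$, call ORACLE on $(w+be_i,\tilde c)$ for each $i$. Any profitable search is bad. If there is none, then $\tilde g\ge b$ on all nonempty searches. In that case run Section A.3 on $(w,\tilde c)$, and inspect the recorded searches and the supports of $\nu$ and $\mu$.
3. If no bad search was found, output $\nu$ and $\mu+\mu^0$. Otherwise add mass to $\mu^0$ on one bad search until some arm leaves $F$.

A bad search has $K_F(y)\ge g(y)/2>0$. So there are at most $m$ additions, and each raises $g(\mu^0)$ by at most twice the increase of $\sum_{j\in F}c_jM_j(\mu^0)$. Hence $g(\mu^0)\le2m$.

In the last run, $g\le2\tilde g$ on every inspected search. By (9), that run has $\Sigma\le C\mathcal H$, and its designs cost at most twice as much under $g$ as under $\tilde g$. This proves the two cost bounds. By (12), every run uses polynomially many operations.

### A.5 Validity of the certificate

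Let $(w',c')$ satisfy (4), and put $\alpha=1/100$. Replace $c$ by the final $\tilde c$, and $c'$ by $\min\{c',\tilde c\}$. This preserves (4) and can only create profitable searches. So we may assume that $c'\le c$ and that (11), (12), (13) and (15) hold. Primes refer to $(w',c')$.

Suppose that $y$ is profitable for $(w',c')$ and has no profitable proper prefix. Let $z$ be its shortest prefix with $p'(z)\le p(z)/2$, or $z=y$ if there is none. Then $z$ is nonempty, and $p_z(j)\le2p'_z(j)$ for $j\in z$. Lemma 3 with $f(t)=t^{-3/4}$ gives

$$\sum_{j\in z}c_j'\,p_z(j)^{1/4}\le4\cdot2^{1/4}.\tag{16}$$

If $z\ne y$, then $g'(z)\le g'(y)+p'(z)\le p(z)-p'(z)$. So $g'(z)\le(p(z)-p'(z))^+$ in all cases. Expanding $g(z)-g'(z)$ yields

$$g(z)\le\sum_j(c_j-c_j')p_z(j)+\sum_jc_j'\big(p_z(j)-p_z'(j)\big)+2\big(p(z)-p'(z)\big)^+.\tag{17}$$

We use the inequality $a-a'\le2\sqrt a\,|\sqrt a-\sqrt{a'}|$. By Cauchy–Schwarz, (4) and (15), the first sum is at most $4\alpha g(z)$.

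Let $\varepsilon$ be the scale of $z$, let $x=x^\varepsilon$, and put $h_i=(\sqrt{w_i}-\sqrt{w_i'})^2$. By (4), $\sum_iN_i(\nu)h_i\le\alpha^2$ and $H(\pi_x^w,\pi_x^{w'})\le\alpha\varepsilon$.

Let $v$ be a prefix of $z$. Then $p(v)=p(v\cap x)-w(v\setminus x)$ and $p_\varepsilon\le2p(v)$. The number $p(v\cap x)\le3p(v)$ is the probability of an event under $\pi_x^w$, and merging outcomes does not increase $H$. Therefore

$$p(v\cap x)-p'(v\cap x)\le2\alpha\varepsilon\sqrt{3p(v)}.$$

By $w_i'-w_i\le2\sqrt{w_ih_i}+h_i$, Cauchy–Schwarz and (11),

$$w'(v\setminus x)-w(v\setminus x)\le2\sqrt2\,\alpha\varepsilon\,p_\varepsilon^{1/4}+\sum_{i\in v}h_i.$$

Adding these bounds gives $p(v)-p'(v)\le7\alpha\varepsilon\,p(v)^{1/4}+\sum_{i\in v}h_i$. By (16), the last two terms of (17) total at most

$$7\alpha\varepsilon\,(4\cdot2^{1/4}+2)+2\sum_{i\in z}h_ia_z(i)\le95\alpha\,g(z)+2\alpha^2g(z).$$

Here we used $\varepsilon<2g(z)$, and $a_z(i)\le N_i(\nu)g(z)$ from (12) and (13). Thus $g(z)\le(99\alpha+2\alpha^2)g(z)<g(z)$, a contradiction. ∎

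## B Proof of Theorem 2

Unmarked quantities refer to the true model. If the ancestors of an arm carry all the weight, that arm is never examined, so we may set its cost to $1$. Every other arm is examined with probability at least $\xi$ in each of its own pilot rounds.

**Lemma 5.** *An optimal search $x$ with no optimal proper extension has support $S^\star$.*

*Proof.* If $p(x)=0$, all extensions are optimal, so $x$ contains every arm. Otherwise every nonempty extension has $K(z\mid x)>J^\star w^\star(z)$. Lemma 1 then applies to the layers $x$ and $x^c$ with $\lambda_1=J^\star$ and some $\lambda_2>J^\star$. It shows that an optimal $y$ has $w^\star(y\setminus x)=0$. Deleting $y\setminus x$ from $y$ keeps its weight and saves at least $p(x)c^\star(y\setminus x)$. Hence $y\subseteq x$. ∎

### B.1 An arbitrary phase

Condition on the pilot, and suppose that the trials start. Since $\hat w$ is supported on the support of $w^\star$, we have $q\triangleq p(x)>0$. Let $u^\star=w^\star/q$ on $x^c$. If $\sum_yn_y>L^2$, step 3 fails. Otherwise, consider the trials run to completion.

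We have $H^2\le\mathrm{KL}$. By the method of types, $\mathbb E\exp\big(n_y\mathrm{KL}(\bar\pi_y\|\pi_y^{u^\star})\big)\le(n_y+1)^n$. For the mean $\bar c$ of $k$ i.i.d. variables in $[0,1]$ with expectation $c$, we likewise have $\mathbb E\exp(k\,\mathrm{kl}(\bar c,c))\le k+1$, where $\mathrm{kl}$ is the binary divergence. Indeed, convexity reduces this to the Bernoulli case (Maurer, 2004). The trials are independent, and the costs are independent given the hiders. Thus $\mathbb E\,e^{Z(u^\star,c^\star)}\le(L^2+1)^{n(|\mathcal Y|+1)}\le e^{L/8}$, and

$$\mathbb P\big(Z(u^\star,c^\star)>t\big)\le e^{L/8-t}.\tag{18}$$

Suppose that (5) holds and $Z(u^\star,c^\star)\le3L$. Since $\sqrt Z$ is a Euclidean distance, the triangle inequality gives

$$\sum_yn_yH^2(\pi_y^{\hat u},\pi_y^{u^\star})+\sum_jk_j\Big(\sqrt{\hat c_j}-\sqrt{c_j^\star}\Big)^2\le8L.$$

By the choice of $A$, the true residual model $(u^\star,c^\star/\lambda)$ then satisfies (4). So Theorem 1 implies (3). If step 3 is skipped, $x$ contains every arm and (3) is trivial. Hence step 4 is entered with (3) false with probability at most $e^{-2L}$. This event contributes at most $n/J^\star$ to the expected regret of step 4.

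Now suppose that (3) holds and $\Delta(x)>0$. Put

$$\tau_0=\max\{L^2,\ L/c_{\min}^2,\ 2L/\Delta(x)^2\}.$$

In a block of length at least $\tau_0$, we have $r\le c_{\min}$ and $r<\Delta(x)$. By Hoeffding's inequality, with probability at least $3/4$ all its intervals contain the true values. In that case $\underline J\le J^\star$ by (3), and (6) would imply $\Delta(x)\le r$. So each such block passes with probability at most $1/4$, independently of the others.

The expected length of step 4 is therefore at most $6\tau_0$. Its expected regret within the first $T$ rounds is at most $QL^2+\min\{T\Delta(x),12L/\Delta(x)\}$. Steps 1 and 3 cost at most $QL^2$, and Fact 2 bounds step 5. Whatever the pilot, the expected regret of the phase within the first $T$ rounds is thus at most

$$\min\Big\{PL^2,\ \ C\sqrt n\,(1+n/J^\star)\sqrt{TL}+QL^2\Big\}.\tag{19}$$

### B.2 A phase with an accurate pilot

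Call the pilot *accurate* if every coordinate of $(\hat w,\hat c)$ is within $L^{-1/6}$ of the truth. By the Chernoff and Hoeffding inequalities, this fails with probability at most $P\exp(-L^{1/6}/P)$. In this subsection the pilot is accurate and $L\ge L_0$, where $L_0=C(n/\xi)^C$ is sufficiently large.

**The candidate is optimal and has support $S^\star$.** The vectors $\hat w$ and $w^\star$ have the same support. Every finite ratio $K(z\mid X)/w^\star(z)$ has denominator at least $\xi$, so it is estimated within $PL^{-1/6}$. Hence

$$J^\star+L^{-1/8}/2\le\lambda\le J^\star+2L^{-1/8}.$$

The estimated ratio of $x$ is at most $\lambda$. So $\Delta(x)\le PL^{-1/8}<\xi$, and $x$ is optimal. If $\hat w(x)=1$, its completion is optimal too. Otherwise $q\ge\xi$. An optimal proper extension $xz$ would then have $w^\star(z)>0$ and $K(z\mid x)/w^\star(z)=J^\star$. Its estimated ratio would be below $\lambda$, contradicting the choice of $x$. So Lemma 5 applies.

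**The certificate is cheap.** Suppose that step 3 is run. Let $g$ refer to the residual model $(u^\star,c^\star/J^\star)$ and $\hat g$ to the input of PLAN. For nonempty $y$,

$$g(y)=\Delta(xy)/q\ge\xi,\qquad|\hat g(y)-g(y)|\le PL^{-1/8}.$$

Thus $g/2\le\hat g\le2g$. Also $\hat u\le2u^\star$. The input of PLAN therefore has

$$\mathcal H\le4\sum_{i\notin S^\star}\Big(1+\frac{w_i^\star}{\Delta_{i,\min}}\Big)$$

and total cost at most $(n-|S^\star|)/J^\star$. PLAN halts within $P\le L$ operations, so $|\mathcal Y|\le P$ and the trials start. The designs have total mass at most $P$, so $\sum_yn_y\le PL$.

A trial of $y$ lasts $1/q$ rounds on average, and so has expected regret $g(y)$. By Theorem 1, the expected regret of step 3 is at most

$$\sum_yn_yg(y)\le C\Gamma L+P\sqrt L.$$

**The certificate is accepted.** By a Chernoff bound, the trials finish within $L^2$ rounds except with probability $e^{-L/P}$. By (18), $Z(u^\star,c^\star)\le L/4$ except with probability $e^{-L/8}$. In the distance defining $Z$, the squared distance from $(u^\star,c^\star)$ to $(\hat u,\hat c)$ is at most $PL\cdot L^{-1/6}\le L/4$. The triangle inequality then gives $Z(\hat u,\hat c)\le L$.

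If the estimated probability that a trial of $y$ examines $j$ is positive, then the true one is at least $\xi$ and at least $3/4$ of the estimate. Since $n_y\ge\sqrt L$, the conditions on $k_j$ in (5) hold except with probability $Pe^{-\sqrt L/P}$.

**The commitment is not interrupted.** Call $i\in x$ *live* if $p_x(i)>0$, in which case $p_x(i)\ge\xi$. The other arms form a suffix of $x$ of weight zero.

Fix a block and put $r'=r/P_1$, where $P_1=C(n/\xi)^C$ is chosen below, before $L_0$ is fixed. Except with probability $Pe^{-L/P}$, the intervals for all weights, and for the costs of live arms, lie within $r'$ of the truth before any $c_i^-$ is raised. On this event, consider a nonempty search $s\subseteq x$.

- If $w^\star(s)=0$, its first arm gives $K(s;w^+,c^-)\ge r$, while $w^+(s)\le nr'$. Its ratio is at least $P_1/n\ge J^\star$.
- If $w^\star(s)>0$, deleting its non-live arms leaves a search of the same weight. So $K(s;w^+,c^-)\ge J^\star w^\star(s)-2n^2r'$, and its ratio is at least $J^\star-3n^2r'/\xi$.

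Hence $\underline J\ge J^\star-3n^2r'/\xi$. We also have $K(x;w^-,c^+)\le J^\star w^\star(x)+2n^2r'$ and $w^-(x)\ge w^\star(x)-nr'$. Since $J^\star\ge\xi$, test (6) holds for a sufficiently large $P_1$. There are at most $2L$ blocks, and they incur no regret.

### B.3 Summation and the random horizon

The pilot costs at most $P\sqrt L$, and a fallback costs at most $PL$ in expectation. By (19) and Section B.2, a phase with $L\ge L_0$ has expected regret at most

$$C\Gamma L+P\sqrt L+PL^2e^{-L^{1/6}/P}\le C\Gamma L+P\sqrt L.$$

By (19), the phases with $L<L_0$ cost at most $P$ in total.

Phase $L$ lasts at least $e^L$ rounds. So for $T\ge3$, a phase reached by round $T$ has $L\le2\log T$. Summing over powers of two gives

$$\mathrm{Reg}(T)\le C\Gamma\log T+P\sqrt{\log T}.$$

Summing the second bound in (19) in the same way gives $\mathrm{Reg}(T)\le C\sqrt n(1+n/J^\star)\sqrt{T\log T}+Q\log^2T$.

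The first arm of each round has a cost in $[0,1]$ with conditional mean at least $c_{\min}$. For $t\ge T_B$, the multiplicative Chernoff bound gives $\mathbb P(\tau_B>t)\le e^{-tc_{\min}/8}$. Gaps are at most $n/J^\star$, so Fact 2 yields

$$R_B\le\mathrm{Reg}(T_B)+\frac n{J^\star}\Big(2+\frac8{c_{\min}}\Big).$$

Both bounds follow. ∎

## C Proof of Theorem 3

**The instances.** The root has weight $\theta=\min\{1/2,1/J\}$ and cost $J\theta$. Put $q=1-\theta$. From the root hang $k$ paths, called *branches*, of $\ell$ arms each. The arms of branch $i$ have Bernoulli costs with mean $Ju(1+\eta_i)/\ell$, and its last arm has weight $qu$. The remaining arms form one more path from the root, the *decoy*. They have unit costs, and the last one carries all the remaining weight. The parameters are as follows.

- For (i), take $k=\lfloor n/2\rfloor$, $\ell=1$, $\eta_i=1/h_i$, and $u>0$ with $ku\le\min_i\eta_i/8$ and $Ju\le1/8$.
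- For (ii), take $k=1$, $\ell=\lceil J\rceil$, $u=1/8$, and $\eta_1=8\Delta/q\le1/n$.

In both cases $ku\le1/8$ and $(k-1)u\le\eta_i/4$. Branch costs have means at most $1/4$, and the decoy has at least $n/4\ge4J$ arms.

**Their gaps.** Every search consists of the root followed by some $y$. Let $g$ refer to the residual model after the root, at price $J$. If $y$ completes the decoy, then $g(y)\ge4\cdot7/8-1>2$. Otherwise each partial path contributes positively to $g(y)$, and each completed branch contributes at least

$$u(1+\eta_i)(1-\eta_i/4)-u\ge u\eta_i/2.$$

So the root alone is the unique optimal search, $J^\star=J$, and the gaps are $qg(y)$.

Branch $i$ alone has $g=u\eta_i$. The ratio of weight to minimum gap is thus in $[1/\eta_i,2/\eta_i]$ for its last arm, and at most $1/2$ for the last arm of the decoy. Put $h=\sum_i1/\eta_i$. Since $n\le3h$, we get $\Gamma\le5(1+1/J)h$.

In case (ii), a nonempty $y$ that completes no path has $g(y)\ge\min\{u/\ell,1/J\}\ge u\eta_1$. One that completes the branch also has $g(y)\ge u\eta_1$. Hence $\Delta_{\rm out}=qu\eta_1=\Delta$, and $h\ge1/(16\Delta)$.

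**Change of measure.** We follow Lai and Robbins (1985). Let $T=\lfloor B/n\rfloor$, and let $N_i$ count the rounds $t\le T$ whose selected search completes branch $i$ or the decoy. By the bounds above,

$$\mathrm{Reg}(T)\ge\frac{qu}2\sum_i\eta_i\,\mathbb EN_i.\tag{20}$$

We use two alternatives for branch $i$.

- Move weight $2qu\eta_i$ from the end of the decoy to the end of branch $i$. Since $\mathrm{KL}\le\chi^2$, a counted round has divergence at most $D_i=5qu\eta_i^2$.
- If $J\le1$, then $\ell=1$. Lower the mean cost of the branch to $Ju/(1+\eta_i)$. This cost is observed with probability at most $q$. By $\mathrm{kl}(c,c')\le(c-c')^2/(c'(1-c'))$, a counted round has divergence at most $D_i=10Jqu\eta_i^2$.

Under either alternative, the root followed by branch $i$ has ratio below $J$. An uncounted search has the same law of observations and the same ratio as before, so it is suboptimal under the alternative. A counted search is suboptimal in the original instance.

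Apply the inequality $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ (Tsybakov, 2009, Lemma 2.6) to $E=\{N_i>T/2\}$. For some $\epsilon>0$ independent of $T$, it gives

$$\mathrm{Reg}(T)+\mathrm{Reg}'(T)\ge\epsilon\,T\exp(-D_i\,\mathbb EN_i),$$

where the prime refers to the alternative. Consistency and Fact 2 then imply $\liminf\mathbb EN_i/\log B\ge1/D_i$. With (20) and Fact 2,

$$\liminf_{B\to\infty}\frac{R_B}{\log B}\ge h\max\Big\{\frac1{10},\frac1{20J}\Big\}\ge\Big(1+\frac1J\Big)\frac h{30}.$$

This is at least $\Gamma/150$. In case (ii) it is also at least $(1+1/J)/(480\Delta)$. ∎
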